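# Learning dyadic partitions in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optional Pólya tree was designed to learn the partition behind a piecewise constant density, but its posterior has been too expensive to compute in high dimension. We show that the partition can be learned in polynomial time. Any recursive dyadic partition, of any depth, is recovered exactly once the masses of its cells have received a small random perturbation. The cost is polynomial in the number of cells and the inverse size of the perturbation, and nearly linear in the dimension $p$. When the masses come from a Pólya tree on an arbitrary partition with $s$ cells, a second polynomial-time method has squared Hellinger risk $O(s\log(np)/n)$ at every sample size $n$. In contrast, approximating the exact posterior is NP-hard, even on data from which the cells can be recovered.

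## 1. Introduction

Wong and Ma [20] introduced the optional Pólya tree so that the data could decide which variables to split and where to stop. They singled out the learning of the partition as a central feature of the method. They also noted that exact computation was out of reach in the high-dimensional problems that had motivated it, and named effective approximate computation as a priority.

The difficulty is that a region can be split in $p$ ways, and a split can be judged only after the splits below it have been considered. Jiang et al. [12] found that the plain recursion takes about $n^{1+\log_2p}$ steps on evenly spread data, and far more when the partition is deep. Limited lookahead [12] and sequential Monte Carlo [2, 17] reach higher dimensions, but without a guarantee of accuracy in polynomial time. The statistical theory [7, 16] leaves the computation aside.

A method that is fast for every histogram cannot be expected. Masses can be tuned so that the data encode a parity function. More generally, learning all such densities is as hard as learning decision trees from uniform examples [10], for which no polynomial algorithm is known. These hard examples combine a special partition with special masses. It is natural to ask whether a complicated partition is an obstacle in itself.

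In this paper we show that it is not. In Section 2 we prove the main result. For any partition, the troublesome mass vectors lie near a polynomial number of hyperplanes. Away from these, a polynomial-time algorithm returns every cell exactly, whatever the shape and depth of the partition. In Section 3 the partition remains arbitrary and the masses are assigned by Beta variables, as in a Pólya tree. A pruned form of the recursion of [20] then has, in polynomial time, the risk bound usually obtained by exhaustive model selection. In Section 4 we turn to the exact posterior. We show that it is NP-hard to approximate, and that it can need exponentially many observations to find a partition that Section 2 finds with polynomially many. Section 5 contains concluding remarks, and two lemmas are proved in the Appendix.

The closest earlier algorithms are the following. Dynamic programming and greedy methods with guarantees [6, 9] have costs exponential in $p$. On $2^p$ tables, a histogram with $s$ cells is a mixture of subcubes. Chen and Moitra [8], improving on [10], learn such mixtures in time $s^{O(s^3)}p^{O(\log s)}$. Blanc et al. [4] learn histograms of depth $d$ to accuracy $\varepsilon$ in time $\mathrm{poly}(p)(d/\varepsilon)^{O(d)}$, if the density is monotone or conditional samples can be requested. These bounds are not polynomial in $s$.

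Our perturbation model is a smoothed analysis in the sense of [18]. In supervised learning, [13] perturbs the input distribution and [14] perturbs the coefficients of a sparse polynomial. The fact that moments of order $O(\log s)$ determine a mixture of subcubes is due to [8], and it underlies Section 2. The new point there is that, for generic masses, the right moments can be found by a search with three branches at each step instead of $p$. The pruning in Section 3 is related to limited discrepancy search [11] and top-$k$ splitting [5], and the use of a tempered likelihood follows [21]. Vertex cover, the starting point of Section 4, was used to prove hardness of learning decision trees in [15].

## 2. Exact recovery of the partition

Let $\Omega=[0,1)^p$, with Lebesgue measure $\mu$. For $e=(j,k)$, let $x_e$ be $-1$ or $+1$ according as the $k$th binary digit of the $j$th coordinate of $x$ is 0 or 1. A *cube* is a set obtained by fixing finitely many digits, and its *level* is the number of fixed digits. It is an *elementary region* if, in each coordinate, the fixed digits are the leading ones. These are the rectangles obtained by repeated bisection.

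Write $U_A$ for the uniform distribution on a cube $A$, and $P(f)$ for $\int f\,dP$. The cube is described by its *signs*
$$a_e(A)=U_A(x_e)\in\{-1,0,1\},$$
where 0 means that the digit is free. The digits are independent under $U_A$.

We observe an i.i.d. sample $X_1,\dots,X_n$ from a histogram
$$Q=\sum_{i=1}^s w_iU_{A_i},\tag{2.1}$$
where $w$ is a probability vector and the *cells* $A_i$ are disjoint elementary regions. They need not cover $\Omega$. Let $\mathcal E$ be the set of digits fixed by at least one cell. The family of cells has *size at most $m$* if $s\le m$ and $|\mathcal E|\le m$. Reading a digit or performing an arithmetic operation counts as one step.

**Example 1.** A recursive partition with $s$ cells has $s-1$ splits, each on one digit. Its size is therefore at most $s$, whatever its depth.

**Example 2.** A $2^p$ contingency table is the case in which only first digits are fixed. Any distribution on the table that is constant on each of $s$ disjoint subtables, and zero elsewhere, has size at most $\max(s,p)$.

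**Definition 1.** A random probability vector $w$ is *$\sigma$-smooth* if
$$P\big(|\langle c,w\rangle|\le t\big)\le t/\sigma\qquad\text{for all }t>0\text{ and all fixed }c\text{ with }\|c\|_\infty=1.$$

**Example 3.** Take any probability vector $w^0$ and $0<\kappa\le1$. Let the $\xi_i$ be independent and uniform on $[0,\kappa/s]$, and put $w=(w^0+\xi)/(1+\sum_i\xi_i)$. This moves the histogram by at most $\kappa$ in total variation. The denominator is at most 2, and $\langle c,\xi\rangle$ has density at most $s/\kappa$. Hence $w$ is $\kappa/(4s)$-smooth.

The algorithm uses three affine functions,
$$g_{-1}(y)=\frac{1+y}{2},\qquad g_0(y)=y,\qquad g_1(y)=\frac{1-y}{2}.$$
Each $g_b$ vanishes at $b$ and has absolute value at least $1/2$ at the other two points of $\{-1,0,1\}$. A *probe* is a product
$$\phi(x)=\prod_{e\in F}g_{b_e}(x_e)$$
over a set $F$ of distinct digits. By independence,
$$U_A(\phi)=\prod_{e\in F}g_{b_e}\big(a_e(A)\big).\tag{2.2}$$
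Thus $g_{\pm1}$ removes the cells lying on one side of a split, while $g_0$ removes the cells that the split would cut.

The inputs are the sample, an integer $m\ge2$ and a number $0<\gamma\le m^{-2}$. Put $h=\lceil\log_{3/2}m\rceil$. Observations are deleted as cells are found. Let $\hat P(f)=n^{-1}\sum f(X_l)$, with the sum over the observations not yet deleted. Call $f$ *significant* if $|\hat P(f)|>\gamma^2/4$. All lists below are examined in a fixed order.

1. *Screening.* In each coordinate $j$, test $x_{(j,1)},x_{(j,2)},\dots$ until one is not significant. Use the significant digits as $\mathcal E$.

2. *Search.* If the constant 1 is not significant, stop. Otherwise visit the probe $\phi=1$. On visiting a probe $\phi$ with digit set $F$, look for the first $e\in\mathcal E\setminus F$ for which all three probes $\phi\,g_b(x_e)$ are significant.
   - If there is such a digit, visit these three probes, provided $|F|+1<h$.
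   - If there is none, call $\phi$ *terminal*. For each $e\in\mathcal E\setminus F$, take a value $a_e$ for which $\phi\,g_{a_e}(x_e)$ is not significant. List as *candidates* the $2^{|F|}$ cubes that have sign $a_e$ at each $e\in\mathcal E\setminus F$, a sign other than $b_e$ at each $e\in F$, and sign 0 outside $\mathcal E$.

3. *Verification.* Accept a candidate $B$ if
   - (i) $\hat P(B)\ge3\gamma/4$;
   - (ii) for each $e\in\mathcal E$ free in $B$, the function $\mathbf 1_Bx_e$ is not significant;
   - (iii) for each $e$ fixed in $B$, the function $\mathbf 1_{B^e}x_e$ is significant, where $B^e$ is $B$ with the digit $e$ set free.

   Output the first accepted candidate, delete the observations in it, and return to Step 2.

The algorithm reports failure if it finds more than $m$ digits or cells, or if no candidate is accepted.

**Theorem 1.** *For every family of cells of size at most $m$, there is a set $\mathcal C$ of at most $4m^7$ vectors with $\|c\|_\infty=1$, depending only on the family and on $m$, with the following property. Let $0<\delta<1$, and suppose that*
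$$\min_{c\in\mathcal C}|\langle c,w\rangle|\ge\gamma\qquad\text{and}\qquad n\ge512\,\gamma^{-4}\log\frac{2(p+4m^7)}{\delta}.\tag{2.3}$$
*Then, with probability at least $1-\delta$, the algorithm outputs exactly $A_1,\dots,A_s$ in $O(np+nm^8)$ steps. This remains true if an adversary replaces up to $\gamma^2n/32$ of the observations.*

*In particular, if $w$ is $\sigma$-smooth, $\gamma=\sigma\delta/(4m^7)$ and $n$ is as in (2.3), then all cells are recovered with probability at least $1-2\delta$.*

**Proof.** At any stage let $I$ index the cells not yet found. The *survivors* of a probe are
$$V(\phi)=\{i\in I: a_e(A_i)\ne b_e\text{ for all }e\in F\}.$$
We first study an *ideal run*, whose decisions are made as follows. Screening returns $\mathcal E$. A probe is significant exactly when it has a survivor. A candidate is accepted exactly when it equals $A_i$ for some $i\in I$. This run depends on neither $w$ nor the data.

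*The ideal run finds every cell.* Suppose $V(\phi)\neq\varnothing$ and $e\notin F$. Divide $V(\phi)$ into three classes according to $a_e(A_i)$. Multiplication by $g_b(x_e)$ removes class $b$. Hence all three extensions have survivors if and only if $a_e(A_i)$ is not constant on $V(\phi)$. If it is constant, exactly one extension has no survivor, and this extension identifies the constant. It follows that every survivor of a terminal probe is among its candidates.

Now follow the branch of the search that always removes a largest class. After $t$ steps, the number of survivors lies between 1 and $(2/3)^tm$. If the probe is not terminal, this number is at least 2, and so $t+1<\log_{3/2}m\le h$. The depth limit therefore never interrupts this branch, and it ends at a terminal probe. Each round thus finds a cell, and the run stops when $I$ is empty.

*The set $\mathcal C$.* In one round at most $3^h/2\le\frac32m^3$ probes are visited, each requiring at most $3m$ statistics. There are at most $3^{h-1}2^{h-1}\le m^5$ candidates, each requiring at most $m+1$ statistics. Including the stopping test, a round uses at most $3m^6$ statistics.

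Each statistic of the ideal run is the sample mean of a fixed function $f$ with $|f|\le1$. Here we include in $f$ the indicator of the complement of the cells already found. Its expectation is $\langle c^f,w\rangle$, where $c^f_i=U_{A_i}(f)$. Let $\mathcal C$ consist of the coordinate vectors and the vectors $c^f/\|c^f\|_\infty$ with $c^f\ne0$. Screening uses at most $p+m$ statistics, of which at most $m$ have $c^f\neq0$. Thus $|\mathcal C|\le4m^7$, and there are at most $p+4m^7$ statistics in all.

By Hoeffding's inequality and (2.3), with probability at least $1-\delta$ all these statistics are within $\gamma^2/16$ of their expectations. The adversary can move each by at most another $\gamma^2/16$. On this event,
$$\begin{aligned}c^f=0&\ \Longrightarrow\ f\text{ is not significant},\\ \|c^f\|_\infty\ge\gamma/2&\ \Longrightarrow\ f\text{ is significant}.\end{aligned}\tag{2.4}$$

*The actual run is the ideal run.* We argue by induction over the decisions. In screening, $\|c^f\|_\infty$ is 1 for $e\in\mathcal E$ and 0 otherwise. Since $\mathcal E$ consists of leading digits in each coordinate, it is found correctly.

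For a probe with at most $h$ factors, (2.2) gives $c^f=0$ if there is no survivor. Otherwise
$$\|c^f\|_\infty\ge2^{-h}\ge1/(2m^2)\ge\gamma/2.$$
By (2.4), the search makes the ideal decisions.

It remains to consider verification. Suppose $B=A_i$ with $i\in I$. Condition (i) holds because $w_i\ge\gamma$. In (ii) we have $c^f=0$, because the other cells do not meet $B$. In (iii) we have $|c^f_i|=1$. So $B$ is accepted.

Conversely, suppose $B$ is accepted. By (i), $\sum_{i\in I}w_iU_{A_i}(B)\ge\gamma/2$, so $U_{A_i}(B)\ge\gamma/2$ for some $i\in I$. If $A_i$ fixed a digit $e$ that is free in $B$, then
$$|U_{A_i}(\mathbf 1_Bx_e)|=U_{A_i}(B)\ge\gamma/2,$$
and (2.4) would contradict (ii). Since $B$ meets $A_i$, it follows that $B\subset A_i$. If $B$ fixed a digit $e$ that is free in $A_i$, then $B^e\subset A_i$. The function in (iii) would have $c^f=0$, again a contradiction. Therefore $B=A_i$.

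After screening, each statistic takes $O(nm)$ steps, which gives the running time. The last assertion follows from Definition 1 and a union bound over $\mathcal C$. $\square$

For a recursive partition perturbed as in Example 3, the required sample size is $\mathrm{poly}(s/(\kappa\delta))\log(2p)$. Growth with $1/\kappa$ is to be expected of any fast method. A sample of size $o(1/\kappa)$ cannot detect the perturbation, and so presents the worst-case problem of [10].

Once a recursive partition has been found, Bayesian inference conditional on it is inexpensive. Many trees may generate the same partition, but every region in such a tree is a union of cells. A rectangle that is a union of cells is determined by the cells at its lowest and highest corners, so there are at most $s^2$ such rectangles. The recursion of [20], confined to these regions and stopped exactly at the cells, gives the conditional posterior.

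## 3. Density estimation with Pólya tree masses

Theorem 1 needs a sample whose size is a large power of $s$, and it needs every cell to have appreciable mass. We now remove both requirements when the masses are assigned by Beta variables.

Fix $\alpha>0$. Let $T$ be the tree of a recursive partition, finite or infinite, whose stopped regions cover $\Omega$ up to a null set. At each split region $v$, give the upper half a fraction $\theta_v$ of the mass, where the $\theta_v$ are independent $\mathrm{Beta}(\alpha,\alpha)$. Spread the mass uniformly within stopped regions. Since $EQ(v)=\mu(v)$, this almost surely defines a probability measure $Q$ with a density $q$.

The optional Pólya tree prior $\pi$ also makes $T$ random. Each region stops with probability $\rho\in(0,1)$, and is otherwise bisected in a uniformly chosen coordinate. We use $\pi$ to construct the estimate, but the true tree is arbitrary. Assume $n\ge2$, and write
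$$N=\max(n,p),\qquad \ell=\log N,\qquad D=\lceil\log_2n\rceil.$$
Constants $c,C$ depend only on $\alpha$ and $\rho$.

### 3.1. The pruned recursion

Let $A^j_-$ and $A^j_+$ be the halves of a region $A$ in coordinate $j$, and let $n(A)$ be the number of observations in $A$. Rank the coordinates in decreasing order of $|n(A^j_+)-n(A^j_-)|$, breaking ties by index. A path of splits starting from $\Omega$ is *admissible* if it has length at most $D$ and the product of the ranks of its splits is at most $R$.

A path is determined by its ranks and by the halves it takes. The number of admissible paths is therefore at most
$$\sum_{d\le D}2^d\sum_{r_1,\dots,r_d\ge1}\Big(\frac{R}{r_1\cdots r_d}\Big)^2\le\sum_{d\le D}4^dR^2\le8n^2R^2.\tag{3.1}$$

Let $\mathcal T$ be the set of trees all of whose paths are admissible. Define the pruned and tempered posterior
$$\nu(dT',d\theta')\propto\mathbf 1\{T'\in\mathcal T\}\prod_{l=1}^nq'(X_l)^{1/2}\,\pi(dT',d\theta').$$
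Put $K(a,b)=2^{a+b}B(\alpha+a,\alpha+b)/B(\alpha,\alpha)$. Integrating out the first split shows that the normalizing constant is $\Psi(\Omega)$, where
$$\Psi(A)=\rho+\frac{1-\rho}{p}\sum_jK\Big(\frac{n(A^j_-)}2,\frac{n(A^j_+)}2\Big)\Psi(A^j_-)\Psi(A^j_+).\tag{3.2}$$
Here a region is identified with the path leading to it, and the sum is over the splits that keep the path admissible.

To draw from $\nu$, start at $\Omega$ and choose a term of (3.2) with probability proportional to its value. If a split is chosen, draw $\theta'$ from $\mathrm{Beta}(\alpha+n(A^j_+)/2,\ \alpha+n(A^j_-)/2)$ and continue in both halves. We count a Beta function evaluation or a random draw as one step.

### 3.2. The risk

Let $H^2(q,q')=1-\int\sqrt{qq'}\,d\mu$, and define
$$s_n(T)=1+\sum_{v\text{ split in }T}\min\{1,\,n\mu(v)/\ell\}.$$
If $T$ has $s$ cells, then $s_n(T)\le s$.

**Theorem 2.** *There is a constant $C_0$ such that, with $R=N^{C_0}$, the distribution $\nu$ can be computed and sampled in $N^{C}$ steps, and for every tree $T$,*
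$$E\int H^2(q,q')\,d\nu\le C\,\frac{s_n(T)\log N}{n}.$$
*The expectation is over the Beta variables and the sample.*

For a region $v$ of $T$, put $M_v=nQ(v)$. Let $u_v\in\mathbb R^p$ have entries $Q(v^j_+\mid v)-Q(v^j_-\mid v)$, and put $z_v=1+\|u_v\|_2$. If $v$ is split, put $\beta_v=|2\theta_v-1|$. With $\tau=108\ell$, call a split region *weak* if $M_v\ge4\tau$ and $M_v\beta_v^2<\tau$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *There is a constant $C_1$ such that, with probability at least $1-1/N$, every chain $\Omega=v_0\supset\dots\supset v_{d-1}$ of successive split regions with $d\le D$ satisfies*
$$\prod_{i<d}(3z_{v_i}/\beta_{v_i})^2\le N^{C_1}.$$

**Lemma 2.** *Fix a split region $v$ and $t\ge4\tau$. The probability that $M_v\ge t$ and that the path from $\Omega$ to $v$, inclusive, contains at least three weak regions is at most $C(\tau/t)^{3/2}$.*

**Proof of Theorem 2.** Take $C_0=C_1+2$. The running time follows from (3.1). For the risk, we show that $\mathcal T$ contains a subtree of $T$ that loses little likelihood.

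Let $G$ be the event that the conclusion of Lemma 1 holds and that every region $v$ of $T$ of level less than $D$ with $M_v\ge\tau$ satisfies
$$n(v)\ge M_v/2,\qquad\max_j\big|n(v^j_+)-n(v^j_-)-n(v)u_{v,j}\big|\le\sqrt{n(v)\tau/18}.$$
There are at most $2n$ such regions. The Chernoff and Hoeffding bounds give
$$P(G^c)\le N^{-1}+2n\big(e^{-\tau/8}+2pe^{-\tau/36}\big)\le7/N.$$

Suppose $G$ holds and such a region is split with $M_v\beta_v^2\ge\tau$. The errors above are then at most $n(v)\beta_v/3$. The true coordinate has imbalance at least $2n(v)\beta_v/3$, so every coordinate ranked at least as high has $|u_{v,j}|\ge\beta_v/3$. The true rank is thus at most $(3z_v/\beta_v)^2$.

On $G$, form $\tilde T$ by keeping the split at $v$ when its level is less than $D$, $M_v\ge4\tau$, and the path to $v$ contains at most two weak regions. These conditions are inherited by ancestors. Along any path of $\tilde T$ the product of the ranks is at most $p^2N^{C_1}\le R$, so $\tilde T\in\mathcal T$. On $G^c$, let $\tilde T$ stop at $\Omega$.

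Let $k$ be the number of splits kept. Let $\Delta=\sum n(v)$, summed over the splits of $T$ that are not kept. We claim that
$$E(1+k)\le s_n(T),\qquad E\Delta\le C\ell\,s_n(T).\tag{3.3}$$
The first bound is Markov's inequality, since $EM_v=n\mu(v)$.

For the second, a region of level at least $D$ contributes $n\mu(v)\le1$. The remaining regions together contribute at most $nDP(G^c)\le C\ell$ on $G^c$. On $G$, whether such a split is kept depends only on the Beta variables, and $E(n(v)\mid\theta)=M_v$. By Lemma 2 its contribution is at most
$$8\tau+\int_{4\tau}^\infty C(\tau/t)^{3/2}\,dt\le C\ell.$$
It is also at most $n\mu(v)$. This proves (3.3).

Now put
$$L(q')=\prod_l\{q'(X_l)/q(X_l)\}^{1/2},\qquad Z=\int_{\mathcal T}L\,d\pi,\qquad W=\int Le^{nH^2}\,d\pi.$$
Since $E(L\mid q)=(1-H^2)^n$, we have $EW\le1$. By Jensen's inequality, $n\int H^2d\nu\le\log W-\log Z$ and $E\log W\le0$. Hence
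$$nE\int H^2\,d\nu\le E(-\log Z).\tag{3.4}$$

To bound $Z$ from below, keep only $T'=\tilde T$, whose prior probability is $\rho^{k+1}\{(1-\rho)/p\}^k$. At each of its splits require
$$\theta_v'\in(1-1/n)\theta_v+[1/(3n),\,2/(3n)].$$
This has prior probability at least $N^{-C}$. It gives $\theta'_v\ge(1-1/n)\theta_v$ and $1-\theta'_v\ge(1-1/n)(1-\theta_v)$. A kept split therefore contributes to $L$ a factor of at least $(1-1/n)^{n/2}\ge1/2$. A split that is not kept contributes at least $2^{-n(v)/2}$. Thus
$$-\log Z\le C\ell(1+k)+\Delta,$$
and the theorem follows from (3.3) and (3.4). $\square$

For instance, let $T$ be drawn from the prior with $\rho=1/2$, the value used in the examples of [20]. The expected number of splits at each level is $1/2$. The risk is then $O(\log n\,\log N/n)$ in every dimension.

## 4. The exact posterior

In this section $\alpha=1/2$, as recommended in [20], and $\rho\in(0,1)$ is fixed. Write $q(\mathbf X)=\prod_lq(X_l)$, and let $\Phi=\int q(\mathbf X)\,d\pi$ be the marginal likelihood. We use the bound [19, Lemma 1]
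$$\frac{B(a+\frac12,b+\frac12)}{B(\frac12,\frac12)}\ge\frac{1}{2\sqrt n}\max_{0\le\theta\le1}\theta^a(1-\theta)^b,\tag{4.1}$$
valid for nonnegative integers with $a+b\le n$.

### 4.1. Hardness of approximation

Digits of real random numbers are generated as they are requested. A sampler of trees need only reveal its decisions at the regions we ask about.

**Theorem 3.** *Let $J$ be a sufficiently large integer. Consider samples of size $n=s^J$ from histograms with $s$ cells and with size and dimension at most $4s^4$. Let the masses be as in Example 3, with $w^0$ uniform and $\kappa=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can do either of the following with probability at least $0.9$ for every family of cells, even when it is given the histogram:*

*(a) estimate $\Phi$ within a factor $\exp(s^4)$;*

*(b) sample a tree from a distribution within total variation $0.1$ of the posterior.*

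For large $J$, Theorem 1 recovers the cells from these same samples.

**Proof.** There is an $\varepsilon\in(0,1)$ for which the following is NP-hard [1, 3]. Given a graph of maximum degree three and an integer $k$, decide whether its smallest vertex cover has size at most $k$ (the *yes* case) or at least $(1+\varepsilon)k$ (the *no* case). Let the graph have $s$ edges. We may assume that $s$ is large, that there are no isolated vertices, and that $s/3\le k\le s$. Constants $C$ below do not depend on $J$.

Give each vertex one *address* coordinate and a *block* of $b=s^3$ further coordinates. For an edge $e$, define a cell $A_e$ by fixing first digits as follows. The address of a vertex is $+1$ if the vertex belongs to $e$, and $-1$ otherwise. All coordinates in the blocks of the two ends of $e$ are $+1$. These cells are disjoint, and $p\le4s^4$. Let $Q_0=\sum_ew_eU_{A_e}$, with density $q_0$. We use only that $w_e\ge1/(2s)$.

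*A small cover gives a large marginal likelihood.* Given a cover of size $k'\le s$, split on the addresses of its vertices in turn, always continuing in the $-1$ half. This separates the cells into at most $k'$ groups, each with a common vertex. Within a group, split on the block of that vertex, then on the remaining addresses, and then on the other block of each edge. Stop at regions of zero mass. Every $A_e$ is now a stopped region, and there are at most $b(s+k')+3s^2$ splits. The prior probability of this tree and (4.1) give
$$\Phi\ge(s^C\sqrt n)^{-b(s+k')-3s^2}\,q_0(\mathbf X).\tag{4.2}$$

Put
$$t=\lceil b(s+k+\varepsilon k/2)\rceil\le3s^4,\qquad\lambda=\frac1{2st},\qquad\eta=\frac{s^3}{\sqrt n}.$$
A region $B$ is *heavy* if $Q_0(B)\ge\lambda$. A tree is *big* if it splits at least $t$ heavy regions. A measure $Q$ is *close* if
$$\big|\sqrt{Q(B)}-\sqrt{Q_0(B)}\big|\le2\eta$$
for all elementary regions of level at most $t$, and *far* otherwise.

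*Big trees and far measures contribute little.* Given a big tree, take its first $t$ heavy split regions in breadth-first order. Their levels are less than $t$. At each of them, closeness puts the vector $(\sqrt{Q(B_-)},\sqrt{Q(B_+)})$ within $3\eta$ of a fixed vector of length at least $\sqrt\lambda$. This confines the angle $\arcsin\sqrt\theta$ to an interval of length $C\eta/\sqrt\lambda$. Under the prior these angles are independent and uniform on their range. Hence
$$\pi(\text{big and close})\le(s^C/\sqrt n)^t.\tag{4.3}$$

Say that the sample *fits* $Q$ if $|\sqrt{n(B)/n}-\sqrt{Q(B)}|\le\eta$ for all regions of level at most $t$. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. By the Chernoff bound, a sample from any $Q$ fails to fit $Q$ with probability at most
$$2(2p+1)^te^{-s^6}\le e^{-s^5}.$$
Let $G$ be the event that the sample fits $Q_0$. A sample in $G$ cannot fit a far $Q$. Writing $\Phi_{\mathcal S}=\int_{\mathcal S}q(\mathbf X)\,d\pi$, we obtain
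$$E_{Q_0}\big[\Phi_{\mathcal S}/q_0(\mathbf X);\,G\big]\le\int_{\mathcal S}Q^n(G)\,d\pi\le\pi(\mathcal S\cap\text{close})+e^{-s^5}.$$
By (4.3) and Markov's inequality, with probability $1-o(1)$,
$$\Phi_{\rm big}\le(s^C/\sqrt n)^t\,q_0(\mathbf X),\qquad\Phi_{\rm far}\le se^{-s^5}q_0(\mathbf X).\tag{4.4}$$
There is always a cover of size at most $s$, so (4.2) gives $\Phi_{\rm far}/\Phi=o(1)$.

*In the no case, the tree of every close measure is big.* Suppose $Q$ is close and its tree is not big. Retaining only the heavy splits gives a partition into at most $t$ regions. For each edge $e$, one of these regions, say $B_e$, has $U_{A_e}(B_e)\ge1/t$. It is heavy, and therefore stopped in the original tree.

The region $B_e$ must fix the first digit of every coordinate in the two blocks of $e$. Otherwise its halves in such a coordinate would have equal mass under $Q$. Their masses under $Q_0$ would differ by at least $\lambda$, because no cell fixes a block digit to $-1$. Closeness would give $\lambda\le8\eta$, which is false for $J\ge17$ and large $s$.

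Let $P_e$ be the set of split regions above $B_e$. It contains the $2b$ splits just described. It contains at most $a=3s$ others: at most $2s$ on address digits fixed by $A_e$, and at most $\log_2t$ on digits free in $A_e$, since each of the latter halves the $U_{A_e}$ mass.

List the edges in the depth-first order of the regions $B_e$. The edges whose paths contain a given region are consecutive in this list, so
$$\Big|\bigcup_eP_e\Big|=\sum_e|P_e|-\sum_{e,e'\text{ consecutive}}|P_e\cap P_{e'}|.$$
All but at most $2a$ of the splits in $P_e\cap P_{e'}$ are on first digits in the block of a vertex common to $e$ and $e'$. Call a consecutive pair *linked* if $|P_e\cap P_{e'}|>4a$. A linked pair has a common vertex and shares at most $b+2a$ splits.

If $(e,e')$ and $(e',e'')$ are both linked, their shared parts are initial segments of $P_{e'}$. They have more than $4a$ splits in common, so the two common vertices coincide. Each maximal run of linked edges is therefore covered by one vertex, and there are at least $(1+\varepsilon)k$ runs. There are thus at most $s-(1+\varepsilon)k$ linked pairs, and
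$$\Big|\bigcup_eP_e\Big|\ge2bs-b\{s-(1+\varepsilon)k\}-4as\ge t.$$
This contradicts the assumption that the tree is not big.

*Conclusion.* With probability $1-o(1)$ the following hold. In the no case, the posterior probability of a big tree is $1-o(1)$, and
$$\Phi\le2(s^C/\sqrt n)^tq_0(\mathbf X).$$
In the yes case, use (4.2) with $k'\le k$. Since $t-b(s+k)-3s^2\ge\varepsilon s^4/7$, the lower bound (4.2) exceeds the last expression by a factor of at least
$$\exp\{(\varepsilon J/14-C)s^4\log s\}\ge\exp(3s^4)$$
when $J$ is large. By (4.4), the posterior probability of a big tree is then $o(1)$.

An estimate as in (a) therefore distinguishes the two cases. So does a draw as in (b), because we can decide whether a tree is big by inspecting at most $2t+1$ regions. $\square$

### 4.2. Slow identification of the partition

Even with unlimited computation, the posterior can be slow to settle on the true partition.

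**Example 4.** Let $p=d+1$, and denote the first digits by $x_1,\dots,x_d,y$. Put
$$P_i=\{x_1=\dots=x_{i-1}=1\},\qquad S_i=P_i\cap\{x_i=-1\},\qquad L=P_{d+1}.$$
A superscript $\pm$ denotes intersection with $\{y=\pm1\}$. The cells are $L$ and the $S_i^\pm$, $i\le d$. Only one tree $T$ generates this partition, since every split of $P_i$ other than $x_i$ cuts a cell.

Let each $S_i^+$ have mass at least $1/(2d)$, and let the other cells have total mass at most $d^{-2}$. These conditions leave room for a perturbation with $\kappa$ of order $d^{-2}$. Theorem 1 then recovers the partition from $\mathrm{poly}(d)$ observations.

Let $T_1$ be $T$ with $L$ split on $y$. Let $T_2$ split first on $y$, and then on $x_1,\dots,x_d$ in turn within each half. Write $\Pi$ for the posterior. By (4.1), $\Pi(T_1)/\Pi(T)\ge c/(p\sqrt n)$. The trees $T_1$ and $T_2$ have the same cells and the same prior probability. Cancelling Gamma factors gives
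$$\frac{\Pi(T_2)}{\Pi(T_1)}=\frac{g(\Omega)}{g(L)}\prod_{i=1}^d\frac{g(P_i^+)\,g(P_i^-)}{g(P_i)\,g(S_i)},\qquad g(A)=\frac{\Gamma(n(A)+\frac12)}{\Gamma(n(A)+1)}.$$
Here $g(A)$ decreases with $n(A)$ and is of order $(n(A)+1)^{-1/2}$.

If $n\ge d^3$, then with probability tending to one, $n(P_i^-)\le2n/d^2$ and $n(S_i)\ge n/(4d)$ for all $i$. The ratio above is then at least $n^{-1/2}(cd)^{d/2}$, so
$$\Pi(T)\le Cpn\,(cd)^{-d/2}.$$
As $d\to\infty$, the posterior probability of the true partition tends to zero in probability throughout the range $d^3\le n\le d^{d/3}$.

## 5. Concluding remarks

A dyadic partition of any shape and depth can be learned in polynomial time, unless its masses nearly satisfy one of polynomially many linear relations. Computing the optional Pólya tree posterior is a harder problem. The posterior must weigh all the trees that describe the density, and this remains NP-hard when the density is known.

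The exponents in Theorems 1 and 2 are large, and we do not claim that the algorithms are practical as they stand. The proof of Theorem 1 uses midpoint splits to keep every survivor of a probe visible, and it uses disjointness to verify and delete cells. Whether the theorem extends to arbitrary cut points, or to overlapping cells, remains open.

## Appendix

**Proof of Lemma 1.** We first bound the tail of $z_v$, uniformly in $T$. Let $j(v')$ be the coordinate split at $v'$, and let $\mathbf e_j$ be the $j$th coordinate vector. The half of $v$ in which a point lies, in coordinate $j$, is decided at the first split on $j$ along its path from $v$. If there is no such split, the two halves are equally likely. Hence $u_v=\sum_{k\ge0}Y_k$, where
$$Y_k=\sum_{v'}Q(v'\mid v)\,(2\theta_{v'}-1)\,\mathbf e_{j(v')}.$$
The sum is over the split regions $k$ levels below $v$ whose coordinate has not been used earlier on the path from $v$.

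Clearly $\|Y_k\|_2\le1$. Given the earlier levels, the terms of $Y_k$ are independent and centered. So $E\|Y_k\|_2^2\le\chi^k$, where $\chi=E\{\theta^2+(1-\theta)^2\}<1$. For integers $t\ge0$,
$$P(\|u_v\|_2>t+1)\le\sum_{k\ge t}E\|Y_k\|_2\le C\chi^{t/2}.$$
We may therefore fix $c>0$ such that $E\{(2+z_v)^\alpha e^{c(1+z_v)}\}\le C$ for all $v$.

Fix a chain, let $v_d$ be a half of $v_{d-1}$ in $T$, and write $z_i=z_{v_i}$. Put $\vartheta_i=Q(v_{i+1}\mid v_i)$ and $\xi_i=1+z_{v'}$, where $v'$ is the other half of $v_i$. Outside the split coordinate, $u_{v_i}$ is the weighted average of the vectors of the two halves. Thus
$$z_i\le\vartheta_iz_{i+1}+\xi_i.$$
The variables $\vartheta_i$, $\xi_i$ and $(z_{i+1},\dots,z_d)$ are independent. Since $P(1-\vartheta_i\le x)\le Cx^\alpha$, we have $Ee^{-y(1-\vartheta_i)}\le Cy^{-\alpha}$ for $y>0$. Also $z_i\le z_{i+1}(1+\xi_i)$. Conditionally on $(z_{i+1},\dots,z_d)$, and with $z=z_{i+1}$, it follows that
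$$E\big(z_i^\alpha e^{cz_i}\big)\le z^\alpha e^{cz}\;Ee^{-cz(1-\vartheta_i)}\;E\{(1+\xi_i)^\alpha e^{c\xi_i}\}\le Ce^{cz}.$$
Applying this for $i=0,\dots,d-1$ gives
$$E\prod_{i<d}z_i^\alpha\le E\Big(e^{cz_0}\prod_{i<d}z_i^\alpha\Big)\le C^dEe^{cz_d}\le C^{d+1}.$$
The Beta density is bounded near $1/2$, so we also have $E\prod_{i<d}\beta_{v_i}^{-1/2}\le C^d$. Since $d\le D=O(\ell)$ and there are at most $2n$ chains, Markov's inequality and a union bound complete the proof. $\square$

**Proof of Lemma 2.** Index the regions along the path by $i$. Call $i$ *marked* if its region is weak and $M_i\ge t$. Given the earlier Beta variables, $M_i$ is known. If $M_i\ge t$, the conditional probability that $i$ is marked is at most
$$C\sqrt{\tau/M_i}\le C'\sqrt{\tau/M_i}\;P(\beta_i<1/2).$$
The $M_i$ are nonincreasing, and $\beta_i<1/2$ implies $M_{i+1}\le\frac34M_i$. Hence, for every realization,
$$\sum_i\sqrt{\tau/M_i}\;\mathbf 1\{\beta_i<1/2,\ M_i\ge t\}\le C\sqrt{\tau/t}.$$
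It follows that, given the history up to any index, the expected number of later marked indices is at most $C\sqrt{\tau/t}$. Apply this at the root and after the first and second marked indices. The probability of three marked indices is then at most $C(\tau/t)^{3/2}$. If $M_v\ge t$, every weak region on the path to $v$ is marked, which proves the lemma. $\square$
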